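# A strong law for regression over graphs with incoming nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear regression over graphs (LRG) can be updated recursively as nodes join the graph. Every arrival revises the coefficients of the earlier nodes, and we ask whether these revisions settle down when the training targets are noisy. For centered i.i.d. noise $e$, we show that the noise in the coefficients converges almost surely at every node of every expanding graph if and only if $\mathbb P(|e|>x)=O(x^{-2})$. Thus no moment of order below two is sufficient, although finite variance is not necessary. For nodes whose degree grows at least as $M^\gamma$ with the graph size $M$, the exact condition becomes $\mathbb E|e|^{2/(1+\gamma)}<\infty$. Noise that is only white can make the coefficients unbounded. The proofs rest on a dimension-free maximal inequality for the recursion, and on unweighted graphs for which it is tight at every scale.

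**Index Terms:** Linear regression, graph expansion, recursive least squares, strong law of large numbers, maximal inequality.

## 1. Introduction

A predictor deployed on a growing network is never final. When a sensor or a user joins, a graph-regularized model absorbs the new data and changes its predictions at the nodes already present. Venkitaraman, Chatterjee and Wahlberg [1] derived this update for Linear Regression over Graphs [2] and called it node-recursive LRG (NR-LRG). They pointed out an obstacle to analyzing it: unlike in standard recursive least squares, the number of parameters grows at every step. In this work, we study what the recursion does when it runs forever.

LRG predicts a signal on $M$ nodes from an input $\mathbf x$ as $\mathbf W^\top\boldsymbol\phi(\mathbf x)$, where $\mathbf W\in\mathbb R^{K\times M}$. We assume that

- the $N$ training inputs are fixed, and $\boldsymbol\Phi=[\boldsymbol\phi(\mathbf x_1)\cdots\boldsymbol\phi(\mathbf x_N)]^\top\ne\mathbf 0$,
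- node $j$ arrives with its edges to the earlier nodes and with targets $t_n(j)=y_{n,o}(j)+e_n(j)$, $n\le N$,
- the graph and the true signals $\mathbf y_{n,o}$ are deterministic,
- except in Proposition 4, the $e_n(j)$ are independent copies of an integrable variable $e$ with mean zero.

With $\alpha,\beta>0$ fixed and $\mathbf L_M$ the current graph-Laplacian, the coefficient matrix $\hat{\mathbf W}_M$ minimizes

$$\sum_{n=1}^N\|\mathbf t_n-\mathbf y_n\|_2^2+\alpha\|\mathbf W\|_F^2+\beta\sum_{n=1}^N\mathbf y_n^\top\mathbf L_M\mathbf y_n,\qquad \mathbf y_n=\mathbf W^\top\boldsymbol\phi(\mathbf x_n).\tag{1}$$

The predictions at node $i$ are determined by the $i$th column $\hat{\mathbf w}_M(i)$. We ask: *for which noise does $\hat{\mathbf w}_M(i)$ settle down almost surely, however the graph expands?*

Graph regularization averages the noise with nonnegative weights. One might therefore expect a first moment to suffice, as in Kolmogorov's strong law. This turns out to be false. Our contributions are the following:

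- We bound all future noise-driven revisions at a node simultaneously, in terms of a matrix that NR-LRG already computes.
- We find the necessary and sufficient condition on the noise for convergence on all expanding graphs.
- We find the necessary and sufficient condition for each polynomial rate of degree growth.
- We show that the white-noise assumption of [1] does not by itself give convergence.

### 1.1. Literature survey

Online filtering over expanding graphs has been analyzed through regret bounds for a fixed number of filter parameters [3]. Strong consistency of least squares with a fixed number of parameters and finite noise variance is due to Lai, Robbins and Wei [4]. Recent results with growing dimension treat other regression models, under excitation conditions and noise moments of order above two [5]. Keller, Münch and Wojciechowski [6] prove that Laplacian resolvents of increasing subgraphs converge on square-summable data. A nonzero i.i.d. sequence is not square-summable.

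Our problem is also one about weighted averages. Jamison, Orey and Pruitt [7] characterized the strong law for averages with fixed relative weights by counting the large weights, and we borrow this viewpoint. In LRG, the relative weights change at every arrival. Theorems for triangular arrays that use only the size of the weights [8, 9] ask for a moment of order at least $1/\gamma$ when the degree is $M^\gamma$. They cover the case $\gamma=1$ of Proposition 3, which is therefore not new. For every $\gamma<1$, our exponent $2/(1+\gamma)$ is smaller.

Lemma 2 adapts the chaining with truncation of Ossiander [10], whose extension to weak second moments appears in [11]. Proposition 4 uses Menshov's Hilbert-matrix method for divergent orthogonal series [12]. Steering weight through a tree in depth-first order also underlies lower bounds for PageRank on directed graphs [13]. The ingredients specific to our problem are Lemmas 1 and 3.

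### 1.2. Expanding graphs

An expanding graph is any symmetric array of weights $a_{ij}\ge0$, $i,j\in\mathbb N$, with $a_{ii}=0$. It is *unweighted* if all $a_{ij}\in\{0,1\}$. The graph $\mathcal G_M$ is induced by the first $M$ nodes, so that

$$\mathbf y^\top\mathbf L_M\mathbf y=\sum_{i<j\le M}a_{ij}[y(i)-y(j)]^2 .$$

We measure the degree of node $i$ by $d_M(i)=\sum_{j\le M}\min(a_{ij},1)$. For $b>0$, the matrix $(\mathbf I+b\mathbf L_M)^{-1}$ is symmetric and entrywise nonnegative, and its rows sum to one.

### 1.3. The node recursion

Let $\mathbf T_M\in\mathbb R^{N\times M}$ collect the targets. NR-LRG uses block inversion to propagate

$$\mathbf Q_M=\big([\mathbf I+\beta\mathbf L_M]\otimes\boldsymbol\Phi^\top\boldsymbol\Phi+\alpha\mathbf I\big)^{-1},\qquad \mathrm{vec}(\hat{\mathbf W}_M)=\mathbf Q_M\,\mathrm{vec}(\boldsymbol\Phi^\top\mathbf T_M).$$

We write $\mathbf Q_M(i)$ for the $i$th diagonal $K\times K$ block of $\mathbf Q_M$. Let $\boldsymbol\Phi=\sum_l\sigma_l\mathbf u_l\mathbf v_l^\top$ be a singular value decomposition with all $\sigma_l>0$. Then

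$$\hat{\mathbf w}_M(i)=\sum_l\frac{\sigma_l}{\sigma_l^2+\alpha}\Big[(\mathbf I+b_l\mathbf L_M)^{-1}\mathbf T_M^\top\mathbf u_l\Big](i)\,\mathbf v_l,\qquad b_l=\frac{\beta\sigma_l^2}{\sigma_l^2+\alpha}.\tag{2}$$

The mean $\mathbb E\hat{\mathbf w}_M(i)$ is the output of the noiseless recursion. The contribution of the noise is

$$\mathbf z_M(i)=\hat{\mathbf w}_M(i)-\mathbb E\hat{\mathbf w}_M(i).$$

## 2. Convergence of Node-Recursive Regression

The sequence $\mathbf z_M(i)$ is in general not a martingale, since each arrival reweights the old noise. It nevertheless obeys an analogue of Doob's inequality.

**Proposition 1.** *There is an absolute constant $C$ such that, for every expanding graph and all $i\le m\le M$,*

$$\mathbb E\max_{m\le k\le M}\|\mathbf z_k(i)-\mathbf z_m(i)\|_2^2\le C\,(\mathbb Ee^2)\,\mathrm{tr}\big[\mathbf Q_m(i)-\mathbf Q_M(i)\big].$$

Hence finite variance gives almost sure convergence. The exact condition is slightly weaker.

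**Proposition 2.** *Consider the condition*

$$\sup_{x>0}x^2\,\mathbb P(|e|>x)<\infty.\tag{3}$$

*(a) If (3) holds, then $\mathbf z_M(i)$ converges almost surely at every node of every expanding graph. The limit is zero if $d_M(i)\to\infty$.*

*(b) If (3) fails, there is an unweighted expanding graph on which $\mathbf z_M(1)\to\mathbf 0$ in probability, but $\sup_M\|\mathbf z_M(1)\|_2=\infty$ almost surely.*

A node that gains neighbors quickly tolerates heavier noise.

**Proposition 3.** *Let $0<\gamma\le1$ and $q=2/(1+\gamma)$.*

*(a) If $\mathbb E|e|^q<\infty$, then $\mathbf z_M(i)\to\mathbf 0$ almost surely whenever $\liminf_M d_M(i)/M^\gamma>0$.*

*(b) If $\mathbb E|e|^q=\infty$, there is an unweighted expanding graph with $\liminf_M d_M(1)/M^\gamma>0$ on which $\sup_M\|\mathbf z_M(1)\|_2=\infty$ almost surely.*

The running mean of white noise converges almost surely. The recursion need not.

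**Proposition 4.** *There are an unweighted expanding graph and centered, uncorrelated, unit-variance variables $e_n(j)$ for which $\sup_M\|\mathbf z_M(1)\|_2=\infty$ almost surely.*

The proofs are given in Section 5. Two observations explain the exponents.

First, an outlier of size $1/\lambda$ disturbs node $i$ if it *ever* receives weight $\lambda$ in the average (2). In a running mean, only about $1/\lambda$ observations ever receive such a weight. In an expanding graph, the order of $1/\lambda^2$ nodes can receive it in turn, and no more. This leads to (3).

Secondly, once node $i$ has degree $d$, the count drops to the order of $1/(d\lambda^2)$. For $d=M^\gamma$, this equals the number of available nodes when $\lambda=M^{-1/q}$. This leads to Proposition 3.

When the true signals are smooth, the noiseless recursion converges as well.

**Corollary 1.** *If (3) holds and $\sup_M\mathbf y_{n,o}^\top\mathbf L_M\mathbf y_{n,o}<\infty$ for each $n$, then almost surely the NR-LRG predictions converge at every node and for every input.*

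### 2.1. The role of the hyperparameters $\alpha$ and $\beta$

The conditions on the noise do not involve $\alpha$, $\beta$ or $\boldsymbol\Phi$. The graphs in the negative statements depend on them only through $b_1$. Thus no fixed amount of regularization changes the thresholds. The negative statements hold for any true signal, including the zero signal.

## 3. Examples

We illustrate the results analytically.

### 3.1. Impulsive noise

Student noise with $\nu>1$ degrees of freedom has tails of order $x^{-\nu}$. It gives convergence on all expanding graphs exactly when $\nu\ge2$. This includes $\nu=2$, where the variance is infinite. Under degree growth $M^\gamma$, the condition is $\nu>2/(1+\gamma)$, and the endpoint is now excluded. Every symmetric stable law of index in $(1,2)$ makes the recursion diverge on some unweighted graph.

### 3.2. Kernel graphs and preferential attachment

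A Gaussian kernel of fixed bandwidth on a bounded region has weights bounded below. Hence $\gamma=1$, and a first moment suffices.

In the Barabási–Albert tree, $d_M(i)/\sqrt M$ has a positive limit almost surely [14]. If the tree is independent of the noise, we may condition on it and apply Proposition 3(a). A moment of order $4/3$ then removes the noise at every node, whereas the exponent $1/\gamma$ would require a second moment.

## 4. Discussion and Conclusions

We determined exactly which i.i.d. noise the node recursion tolerates, both without assumptions on the graph and under polynomial degree growth. The growing dimension costs nothing in Proposition 1. The repeated reweighting of old data does have a cost, since it moves the worst-case threshold from a first moment to a weak second moment.

Our conditions are necessary for classes of graphs, and a particular graph may tolerate heavier noise. We have not treated edges that depend on the noisy targets, or hyperparameters that are retuned as the graph grows. The noise in Proposition 4 is unbounded, and we do not know whether uniformly bounded white noise can prevent convergence.

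## 5. Proofs of the Propositions

Fix $b>0$ and a node $i$, and put $b'=b/(1+b)$. When comparing the graphs $\mathcal G_k$, $k\le M$, we work in $\mathbb R^M$ and treat the nodes yet to arrive as isolated. Then $\mathbf L_k$ is nondecreasing in the semidefinite order. With $\boldsymbol\delta_i$ the $i$th unit vector, define for $k\ge i$

$$\mathbf p_k=(\mathbf I+b\mathbf L_k)^{-1}\boldsymbol\delta_i,\qquad r_k=p_k(i),\qquad Z_k=\sum_jp_k(j)\xi_j .$$

By (2), the coordinate of $\mathbf z_k(i)$ along $\mathbf v_l$ is $\sigma_lZ_k/(\sigma_l^2+\alpha)$, where $b=b_l$ and $\xi_j=\sum_nu_l(n)e_n(j)$. These $\xi_j$ are i.i.d. and centered. They inherit (3) and any finite moment from $e$.

The weights satisfy

$$\mathbf p_k\ge\mathbf 0,\qquad\|\mathbf p_k\|_1=1,\qquad\|\mathbf p_k\|_2^2\le r_k\le\frac1{1+b'd_k(i)}.\tag{4}$$

Both inequalities on the right follow from $r_k=\mathbf p_k^\top(\mathbf I+b\mathbf L_k)\mathbf p_k$. For the last one, keep only the edges at $i$ and use

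$$p_k(j)^2+ba_{ij}[r_k-p_k(j)]^2\ge\frac{ba_{ij}}{1+ba_{ij}}\,r_k^2\ge b'\min(a_{ij},1)\,r_k^2 .$$

### 5.1. A deterministic maximal inequality

**Lemma 1.** *For any $\mathbf t$, let $\mathbf y_k=(\mathbf I+b\mathbf L_k)^{-1}\mathbf t$ be the minimizer of $f_k(\mathbf y)=\|\mathbf y-\mathbf t\|_2^2+b\,\mathbf y^\top\mathbf L_k\mathbf y$, and let $J_k=\min f_k$. For $m\le M$,*

$$\sum_j\max_{m\le k\le M}[y_k(j)-y_m(j)]^2\le2(J_M-J_m).$$

*Proof.* Assume $m<M$. For each $j$, choose $k(j)\in(m,M]$ maximizing $[y_k(j)-y_m(j)]_+$. Fix $0<\theta<1$ and define

$$\tilde f_k(\mathbf y)=f_k(\mathbf y)-\theta\sum_{j:\,k(j)>k}[y(j)-y_m(j)]_+^2 .$$

This function is differentiable and strongly convex. At its minimizer $\tilde{\mathbf y}_k$, the first-order condition gives $(\mathbf I+b\mathbf L_k)\tilde{\mathbf y}_k\ge\mathbf t$ entrywise. The inverse matrix is nonnegative, so $\tilde{\mathbf y}_k\ge\mathbf y_k$. Since $f_k\ge f_{k-1}$,

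$$\begin{aligned}\min\tilde f_k&\ge\tilde f_{k-1}(\tilde{\mathbf y}_k)+\theta\sum_{j:\,k(j)=k}[\tilde y_k(j)-y_m(j)]_+^2\\&\ge\min\tilde f_{k-1}+\theta\sum_{j:\,k(j)=k}[y_k(j)-y_m(j)]_+^2 .\end{aligned}$$

We have $\min\tilde f_M=J_M$. Also $\min\tilde f_m\ge J_m$, because $f_m(\mathbf y)\ge J_m+\|\mathbf y-\mathbf y_m\|_2^2$. Summing over $k$ and letting $\theta\to1$ gives

$$\sum_j\max_k[y_k(j)-y_m(j)]_+^2\le J_M-J_m .$$

Apply this to $-\mathbf t$ as well and add the two inequalities. ∎

For $\mathbf t=\boldsymbol\delta_i$ we have $J_k=1-r_k$. Hence $r_k$ is nonincreasing, and

$$\sum_j\max_{m\le k\le M}[p_k(j)-p_m(j)]^2\le2(r_m-r_M).\tag{5}$$

### 5.2. A maximal inequality for the noise

**Lemma 2.** *Let the $\xi_j$ be independent and centered. Put $\eta=r_m-r_M$ and $Z^*=\max_{m\le k\le M}|Z_k-Z_m|$. With an absolute constant $C$:*

*(a) if $\mathbb E\xi_j^2\le1$ for all $j$, then $\mathbb E(Z^*)^2\le C\eta$;*

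*(b) if $\mathbb P(|\xi_j|>x)\le x^{-2}$ for all $j$ and $x>0$, then $\mathbb EZ^*\le C\sqrt{\eta\log(2/\eta)}$.*

*Proof.* If $\eta=0$, then $Z^*=0$ by (5), so let $\eta>0$. By Jensen's inequality, subtracting an independent copy of $(\xi_j)$ can only increase the left-hand sides. After dividing the differences by 3, the hypotheses hold again. We may therefore assume that the $\xi_j$ are symmetric. The tail bound in (b) holds in both cases.

For $s\ge0$, partition $[r_M,r_m]$ into $4^s$ intervals of equal length, with the partitions nested. Group the times $k\in[m,M]$ according to the interval containing $r_k$. Each group consists of consecutive times. Let $k_s$ be the first time in the level-$s$ group of $k$, and let $\omega_{s,k}(j)$ be the maximum minus the minimum of $p_\cdot(j)$ over that group. Applying (5) to the group gives

$$\|\omega_{s,k}\|_2\le\epsilon_s:=3\cdot2^{-s}\sqrt\eta .$$

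The numbers $\omega_{s,k}(j)$ are nonincreasing in $s$. They vanish for large $s$, since $r_k$ is then constant on each group. Put $\Delta_{s,k}=\mathbf p_{k_{s+1}}-\mathbf p_{k_s}$. Then $|\Delta_{s,k}|\le\omega_{s,k}$ entrywise and $\|\Delta_{s,k}\|_1\le2$.

Let $\tau_k(j)$ be the first $s$ with $|\xi_j|\,\omega_{s,k}(j)>\epsilon_s$, or $\infty$ if there is none. Telescoping $p_k(j)-p_m(j)$ from $k_0=m$ up to level $\tau_k(j)$ gives

$$|Z_k-Z_m|\le\sum_{s\ge0}\big(|A_{s,k}|+B_{s,k}\big),\tag{6}$$

where

$$A_{s,k}=\sum_j\xi_j\Delta_{s,k}(j)\mathbf 1\{\tau_k(j)>s\},\qquad B_{s,k}=\sum_j|\xi_j|\,\omega_{s,k}(j)\mathbf 1\{\tau_k(j)=s\}.$$

Each of these is a sum of independent terms, and depends on $k$ only through its level-$(s+1)$ group.

We use the following consequence of Bernstein's inequality and the union bound. Consider at most $4^{s+1}$ sums, each having variance at most $V$ and independent centered terms bounded by $\epsilon$. Their maximal absolute value has $L^2$ norm at most $C(s+1)(\sqrt V+\epsilon)$.

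The terms of $A_{s,k}$ are symmetric and bounded by $\epsilon_s$. In case (a), its variance is at most $\epsilon_s^2$. In case (b), we have $\mathbb E[\xi_j^2;|\xi_j|\le x]\le1+2\log x$ for $x\ge1$. Summing over the nonzero entries of $\Delta_{s,k}$,

$$\mathrm{Var}\,A_{s,k}\le\sum_j\Delta_{s,k}(j)^2\Big(1+2\log\frac{\epsilon_s}{|\Delta_{s,k}(j)|}\Big)\le\epsilon_s^2\Big(2+2\log\frac6{\epsilon_s}\Big).$$

The last step uses $\log x\le\log y+x/y$ with $y=6/\epsilon_s\ge2$, together with $\|\Delta_{s,k}\|_1\le2$. Thus the $L^2$ norm of $\max_k|A_{s,k}|$ is at most $C(s+1)\epsilon_s$ in case (a), and at most $C(s+1)^2\epsilon_s\sqrt{\log(2/\eta)}$ in case (b).

For $s\ge1$, each term of $B_{s,k}$ is at most $\epsilon_{s-1}=2\epsilon_s$. The $j$th term is nonzero with probability at most $\omega_{s,k}(j)^2/\epsilon_s^2$, and these probabilities sum to at most one. So $B_{s,k}$ has mean at most $2\epsilon_s$ and variance at most $4\epsilon_s^2$. Hence $\max_kB_{s,k}$ has $L^2$ norm at most $C(s+1)\epsilon_s$.

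Finally, $B_{0,k}$ does not depend on $k$. Its mean is at most $2\epsilon_0$, since $\mathbb E[|\xi_j|;|\xi_j|>x]\le2/x$. In case (a), its variance is at most $\epsilon_0^2$. Summing these bounds in (6) proves both claims. ∎

### 5.3. Deriving the convergence statements

*Proof of Proposition 1.* Let $\eta_l$ be the value of $r_m-r_M$ for $b=b_l$. Diagonalizing $\boldsymbol\Phi^\top\boldsymbol\Phi$ gives

$$\mathrm{tr}[\mathbf Q_m(i)-\mathbf Q_M(i)]=\sum_l\frac{\eta_l}{\sigma_l^2+\alpha}.$$

Apply Lemma 2(a) to each coordinate, with $\mathbb E\xi_j^2=\mathbb Ee^2$, and use $\sigma_l^2/(\sigma_l^2+\alpha)\le1$. ∎

*Proof of Proposition 2(a).* The sequence $r_k$ converges. After rescaling the noise, Lemma 2(b) and monotone convergence give $\mathbb E\sup_{k,k'\ge m}|Z_k-Z_{k'}|\to0$. The supremum is nonincreasing in $m$, so it tends to zero almost surely. Thus $Z_k$ converges.

If $d_k(i)\to\infty$, then $Z_k\to0$ in $L^1$, and this needs only integrability of $e$. To see it, split $\xi_j$ into a bounded centered part and a centered part of $L^1$ norm at most $\epsilon$. By (4), the contribution of the first part has variance $O(r_k)\to0$. The contribution of the second has $L^1$ norm at most $\epsilon$. ∎

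*Proof of Corollary 1.* Apply Lemma 1 with $\mathbf t=\sum_nu_l(n)\mathbf y_{n,o}$. The sequence $J_k\le b\,\mathbf t^\top\mathbf L_k\mathbf t$ is nondecreasing and bounded, so $y_k(i)$ is Cauchy. By (2), $\mathbb E\hat{\mathbf w}_k(i)$ converges. Now use Proposition 2(a). ∎

*Proof of Proposition 3(a).* Let $m$ range over the powers of two that are at least $i$. Put $\xi_j^{(m)}=\xi_j\mathbf 1\{|\xi_j|^q\le m\}$. Since $\sum_m2m\,\mathbb P(|\xi_1|^q>m)<\infty$, almost surely the truncation changes no $\xi_j$ with $j\le2m$ once $m$ is large. Also $\mathbb E\xi_1^{(m)}\to0$. By (4) and Lemma 2(a),

$$\mathbb E\max_{m\le k\le2m}\Big|\sum_jp_k(j)\xi_j^{(m)}-\mathbb E\xi_1^{(m)}\Big|^2\le Cr_m\,\mathbb E\big[\xi_1^2;|\xi_1|^q\le m\big],$$

and $r_m=O(m^{-\gamma})$. The sum of the right-hand sides over $m$ is at most a constant times $\mathbb E|\xi_1|^{2-q\gamma}=\mathbb E|\xi_1|^q<\infty$. Hence the maxima tend to zero almost surely. ∎

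### 5.4. Graphs that give many nodes a large weight

From now on $i=1$. A *$\lambda$-run* is a set of consecutively arriving nodes, divided into consecutive *rounds* of equal size, with the following property. At the end of each round, all nodes of the run that have arrived have the same weight $p_k(j)$, and this weight is at least $\lambda$.

**Lemma 3.** *There are constants $c,C,d_0>0$, depending only on $b$, for which the following holds. Let $d\ge d_0$ be an integer and $0<\lambda\le c/d$. Any finite unweighted graph in which node 1 has degree at most $d$ can be expanded, with unit weights, so that:*

1. *at most $C/(d\lambda^2)$ nodes are added, and exactly $d$ of them are adjacent to node 1;*
2. *the added nodes contain disjoint $\lambda$-runs of total size at least $c/(d\lambda^2)$;*
3. *each of these runs has at least $c(d\lambda)^{-1/200}$ rounds.*

*Proof.* Regard every edge as a conductance $b$, and give every node a unit conductance to ground. Then $\mathbf p_k$ is the voltage produced by a unit current entering at node 1.

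**Clusters.** We add nodes in clusters. A cluster has no internal edges. It is joined to one earlier cluster, or to node 1, by a biregular bipartite graph. Whenever a cluster has been completed, $\mathbf I+b\mathbf L_k$ preserves the space of vectors that are constant on each cluster. The voltage is therefore constant on each cluster. We merge each cluster $U$ into one vertex with conductance $|U|$ to ground. These vertices form a tree hanging from node 1.

Let $v$ be the voltage of $U$, let $g\ge|U|$ be its effective conductance to ground, and put $I=gv$. We call $(I,g)$ the *state* of $U$. Seen from $U$, the network is a current source $I$ in parallel with $g$ (its Norton equivalent). This gives three rules.

- Anything that hangs from $U$ increases $g$ and leaves $I$ unchanged.
- A new cluster of size $\nu$, joined to $U$ by total conductance $w$, has state
$$\Big(\frac{Iw}{w+g},\ \nu+\frac{gw}{w+g}\Big).\tag{7}$$
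- A round that gives each node of $U$ one new leaf increases $g$ by $b'|U|$. All such leaves have $b'$ times the voltage of $U$.

Put $\mu=2\lambda/b'$, and let $g_*$ and $D\ge10$ be large constants chosen below. Add a cluster $U_0$ of $d$ nodes adjacent to node 1, and call Drain$(U_0)$.

> **Algorithm 1:** Drain$(U)$, where $U$ has state $(I,g)$ and voltage $v=I/g$ on entry.
>
> 1. If $v>D\mu$ and $g\ge g_*$, *split* as follows, with $\nu=\lceil(5g)^{3/4}\rceil$.
>    - Add a cluster $U_1$ of $\nu$ nodes, each adjacent to all of $U$.
>    - Add a cluster $U_2$ of $\nu$ nodes, joined to $U_1$ by a regular bipartite graph of degree $\lceil3g/(b\nu)\rceil$.
>    - Call Drain$(U_2)$, and then Drain$(U_1)$.
> 2. While the voltage of $U$ exceeds $\mu$, add a round of leaves to $U$.

The bipartite graph exists when $g_*$ is large, since its degree is $O(g^{1/4})$. A call that does not split is *final*. To each call we attach the values on entry of $I$, $g$, $v$, and of

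$$P=I^2/g=Iv,\qquad\Theta=Pg^{-1/4}.$$

**The first call.** Before $U_0$ arrives, node 1 has $I=1$ and effective conductance at most $1+bd$. By (7), the first call has

$$\frac b{1+2b}\le I_0\le1,\qquad d\le g_0\le(1+b)d .$$

So $P_0$ and $v_0$ are of order $1/d$, and $\Theta_0\le d^{-1/4}P_0$. For large $d_0$ and small $c$, this call splits and satisfies

$$|U|\ge g^{3/4}.\tag{8}$$

**One split.** Suppose that a splitting call satisfies (8). Put $\zeta=g^{-1/4}+\mu/v$, so that $\zeta\le g_*^{-1/4}+1/D$. The implied constants below depend only on $b$.

The conductance between $U$ and $U_1$ is $b|U|\nu\ge bg^{3/2}$. By (7), before $U_2$ arrives, $U_1$ has state $(I_1,g_1)$ with $I_1=I(1+O(\zeta))$ and $g_1=g(1+O(\zeta))$. The conductance between $U_1$ and $U_2$ is $w=3g(1+O(\zeta))$. By (7) again, Drain$(U_2)$ starts with

$$I'=\tfrac34I\,(1+O(\zeta)),\qquad g'=\tfrac34g\,(1+O(\zeta)).$$

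When that call returns, $U_2$ has some voltage $v_2\in[0,\mu]$. By Kirchhoff's law, the voltage of $U_1$ is then

$$v''=\frac{I_1+wv_2}{g_1+w}=\tfrac14v\,(1+O(\zeta)).$$

Its source current is still $I_1$. Hence Drain$(U_1)$ starts with

$$I''=I\,(1+O(\zeta)),\qquad g''=4g\,(1+O(\zeta)).$$

Up to factors $1+O(\zeta)$, we thus have $P'=\frac34P$ and $P''=\frac14P$. Since $P\zeta=\Theta+\mu I$, there is $C_1=C_1(b)$ with

$$|P'+P''-P|\le C_1(\Theta+\mu I).\tag{9}$$

Note that $(3/4)^{3/4}+4^{-5/4}<0.983$. We now fix $g_*\ge1$ and $D\ge60C_1$ so large that every split satisfies

$$\begin{gathered}g/2\le g',g''\le5g,\qquad v',v''\ge v/5,\qquad P',P''\le0.8P,\\ I'+I''\ge\tfrac32I,\qquad\Theta'+\Theta''\le0.99\,\Theta.\end{gathered}\tag{10}$$

The first of these inequalities passes (8) on to both subcalls. The algorithm terminates, because $P$ decays geometrically with the depth of recursion while a split requires $P\ge g_*\mu^2$. Every call has $v>D\mu/5\ge2\mu$.

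**Summing over the calls.** Let $\bar P$ be the sum of $P$ over the final calls. By (10), the sum of $\Theta$ over the calls of depth at least $\ell$ is at most $100\cdot0.99^\ell\,\Theta_0$.

By (10) also, $\sum_{\rm all}I\ge\frac32\sum_{\rm splitting}I$. Using $I=P/v$, we obtain

$$\sum_{\rm all}I\le3\sum_{\rm final}I\le\frac{15\bar P}{D\mu}.\tag{11}$$

Summing (9) over the splits gives, for large $d_0$,

$$|\bar P-P_0|\le C_1\big(100d^{-1/4}P_0+15\bar P/D\big)\le\tfrac14(P_0+\bar P).$$

Therefore $\frac35P_0\le\bar P\le\frac53P_0$.

Step 2 of a call adds at most $I/(b'\mu)+|U|$ nodes. The two clusters of step 1 have $O(g)$ nodes, and $|U|\le g\le I/\mu$. By (11), the total number of added nodes is $d+O(P_0/\mu^2)=O(1/(d\lambda^2))$. Only the nodes of $U_0$ are adjacent to node 1. This proves claim 1.

**The runs.** Consider the leaves added by a final call. Each round starts at a voltage above $\mu$ and at most doubles the effective conductance of $U$. After each round, all these leaves therefore have a common weight of at least $b'\mu/2=\lambda$. They form a $\lambda$-run.

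Since $v\ge2\mu$ on entry, the call must at least double the conductance. So the run has at least $g$ nodes. By (10), $|U|=O(g^{3/4})$, so the number of rounds is at least a constant times $g^{1/4}$.

Discard the final calls with $g<g_*$. Their total $P$ is at most $100g_*^{1/4}\Theta_0$, which is at most $P_0/5$ for large $d_0$. The other final calls have $v\le D\mu$, so their depth is at least $\ell_0=\log_5(v_0/(D\mu))$. Among them, discard those with $g^{1/4}\le0.99^{-\ell_0}$. Their total $P$ is at most $100\,\Theta_0\le P_0/5$.

The remaining final calls have total $P$ at least $P_0/5$. Each has $g=P/v^2\ge P/(D\mu)^2$, which proves claim 2. Each also has

$$g^{1/4}>0.99^{-\ell_0}\ge\big(v_0/(D\mu)\big)^{1/200},$$

which proves claim 3. ∎

### 5.5. Deriving the divergence statements

It suffices to make the coordinate along $\mathbf v_1$ unbounded, so take $b=b_1$. Start from the single node 1. In stage $s=1,2,\dots$, apply Lemma 3 with $d_s=2^s\lceil d_0\rceil$ and a value $\lambda_s\le c/d_s$ chosen below. The degree of node 1 is less than $d_s$ before stage $s$, and at least $d_s$ after it.

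We use the conditional Borel–Cantelli lemma: adapted events occur infinitely often, almost surely, if their conditional probabilities given the past have an infinite sum.

*Proofs of Propositions 2(b) and 3(b).* We first show that $\sup_k|Z_k|=\infty$ almost surely, provided that

$$\sum_s\min\Big\{1,\ \frac{\mathbb P(|e|>B/\lambda_s)}{d_s\lambda_s^2}\Big\}=\infty\quad\text{for every }B>0.\tag{12}$$

At the end of a run $S$ in stage $s$, we have $Z_k=\rho\sum_{j\in S}\xi_j+X$. Here $\rho\ge\lambda_s$ is deterministic, and $X$ depends only on the nodes before $S$. Let a tilde denote the difference of two independent copies. For every $B>0$,

$$\mathbb P\big(|Z_k|>B\mid\text{nodes before }S\big)\ge\tfrac12\,\mathbb P\Big(\Big|\sum_{j\in S}\sum_nu_1(n)\tilde e_n(j)\Big|>\frac{2B}{\lambda_s}\Big).$$

Lévy's inequality states that $\mathbb P(\max_j|X_j|>x)\le2\,\mathbb P(|\sum_jX_j|>x)$ for independent symmetric $X_j$. Some entry of $\mathbf u_1$ has modulus at least $N^{-1/2}$. Also $\mathbb P(|\tilde e|>x)\ge\frac12\mathbb P(|e|>2x)$ for large $x$. For large $s$, the conditional probability is therefore at least

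$$\tfrac1{16}\min\big\{1,\ |S|\,\mathbb P(|e|>4B\sqrt N/\lambda_s)\big\}.$$

By claim 2 of Lemma 3 and (12), these bounds have an infinite sum over all runs. Hence $|Z_k|>B$ infinitely often, almost surely. Taking all integers $B$ proves the assertion.

Suppose that (3) fails. Choose $x_s\ge sd_s/c$ with $x_s^2\,\mathbb P(|e|>x_s)\ge s^2d_s$, and set $\lambda_s=s/x_s$. Every term of (12) with $s\ge B$ equals one. Since $d_M(1)\to\infty$, convergence in probability follows from Section 5.3. This proves Proposition 2(b).

Suppose instead that $\mathbb E|e|^q=\infty$. Put $m_s=d_s^{1/\gamma}$ and $\lambda_s=c\,m_s^{-1/q}$. Then $\lambda_s\le c/d_s$, because $\gamma q\le1$, and

$$\frac1{d_s\lambda_s^2}=\frac{m_s}{c^2}.$$

The sequence $m_s$ is geometric. Throughout stage $s+1$, the graph therefore has $O(m_s)$ nodes, while node 1 has degree at least $m_s^\gamma$. This gives the required degree growth. Moreover, $\mathbb E|e|^q=\infty$ implies $\sum_sm_s\,\mathbb P(|e|^q>B'm_s)=\infty$ for every $B'>0$. Capping the terms at one preserves divergence, so (12) holds. This proves Proposition 3(b). ∎

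*Proof of Proposition 4.* By claim 3 of Lemma 3, we can choose $\lambda_s$ so small that the number $h$ of rounds in each run of stage $s$ satisfies

$$\tfrac14\sqrt{c/d_s}\,\log h\ge s .$$

Let $n_s\ge c/(d_s\lambda_s^2)$ be the total size of the runs in stage $s$.

Consider one such run $S$, with $h$ rounds. The $h\times h$ matrix $H_{\kappa\ell}=1/(\kappa-\ell+\frac12)$ has operator norm at most $\pi$, because it is a section of a Toeplitz operator whose symbol has modulus $\pi$. Choose $\kappa$ uniformly in $\{1,\dots,h\}$. Independently, let $\varepsilon$ take each of the values $\pm1$ with probability $|S|/(2n_s)$, and let it be zero otherwise. Give every node of round $\ell$ the value

$$\frac{\varepsilon\,h\sqrt{n_s}}{4|S|}\,H_{\kappa\ell}.$$

This random vector is centered. Since each round has $|S|/h$ nodes, its covariance $\boldsymbol\Sigma$ has the same nonzero eigenvalues as $\mathbf H^\top\mathbf H/16$. Thus $\boldsymbol\Sigma\preceq\mathbf I$. Add an independent centered Gaussian vector of covariance $\mathbf I-\boldsymbol\Sigma$, and call the result $(\xi_j)_{j\in S}$.

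Do this independently for all runs, and let the remaining $\xi_j$ be independent standard Gaussians. Define the noise vector $(e_n(j))_{n\le N}$ as $\xi_j\mathbf u_1$ plus an independent standard Gaussian vector in $\mathbf u_1^\perp$. The $e_n(j)$ are then centered, uncorrelated and of unit variance.

With probability at least $1/2$ we have $\kappa\ge h/2$, and then

$$\sum_{\ell\le\kappa}H_{\kappa\ell}\ge\log(2\kappa+1)\ge\log h .$$

In that case, at the end of round $\kappa$ we have $Z_k=\varepsilon A+X$, where $A$ and $X$ do not depend on $\varepsilon$, and

$$A\ge\tfrac14\lambda_s\sqrt{n_s}\,\log h\ge s .$$

At least one of the two signs of $\varepsilon$ gives $|Z_k|\ge s$. Conditionally on the past, $|Z_k|$ therefore reaches $s$ during $S$ with probability at least $|S|/(4n_s)$. These bounds sum to $1/4$ in every stage. The conditional Borel–Cantelli lemma gives $\sup_k|Z_k|=\infty$ almost surely. ∎
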